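# On the value of the age of a regime in the optimal control of semi-Markov modulated wealth, with application to quadratic loss minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-Markov modulated market, the time already spent in the current regime, its age, helps to predict the next switch. We ask when an investor can ignore it. We compare an investor who uses a well-posed feedback rule of time, wealth and regime, one who observes the whole past, and one who also knows the future regimes. The market is a diffusion with regime-wise constant coefficients, nonzero Sharpe ratios and positive continuous holding time densities. The utility is $C^2$ on $(0,\infty)$, with relative risk aversion bounded away from zero.

Suppose that some regime has a non-constant hazard rate within the horizon, and that leaving it changes the interest rate $r$ or the squared Sharpe ratio $m^2$ on average. We prove that the three values are then either all equal or all distinct. They are equal exactly when the inverse marginal utility is a power, or is $Az^{-\alpha}+Bz^{-\beta}$ with $r+\frac12\alpha\beta m^2$ the same in every regime. For quadratic loss with jumps and a nonzero target, ignoring the age is strictly costly if leaving such a regime changes $r$ on average.

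## 1 Introduction

A semi-Markov process becomes Markov once its age is added to the state. Dynamic programming therefore produces controls that depend on the age, even when the age enters neither the dynamics nor the reward. In this article we study when a portfolio investor really needs this variable.

The question is suggested by the two examples of Deshpande [3]. For power utility the adjoint process there involves the age, but the portfolio does not. For quadratic loss the age remains in the formula for the portfolio.

The first phenomenon has since been extended to age-dependent jump-diffusions by Das, Goswami and Rana [2]. It is also known for general unhedgeable coefficients; see Karatzas and Shreve [12, Example 6.7.4] and Dokuchaev and Haussmann [4]. The conditioning argument of Kallsen and Muhle-Karbe [11] shows that a power investor gains nothing even from knowing the whole path of an independent factor. These results give sufficient conditions. The discrete-time characterizations of myopic behaviour by Mossin [14] and Hakansson [8] give necessary conditions, but they let the return distributions vary. Jafari and Savla [9] study the best feedback without the age for semi-Markov linear systems.

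We have not found a converse for a fixed market, and we prove one here. Under assumptions (A1)–(A3) below, suppose that rules which ignore the age come arbitrarily close to the optimal value from a single initial state. Then knowledge of the entire future of the regime is worthless too, and the utility belongs to an explicit list. The list contains a family with non-constant relative risk aversion, whose optimal rule we give in closed form. Adding inverse marginal utilities is a known way to obtain fund separation; see Dybvig and Liu [5]. What is new for this family is the condition linking its exponents to the market, and the necessity of that condition.

Sections 2 and 3 describe the model and the three investors. Section 4 proves the main theorem, apart from one step, which Section 5 derives from the adjoint equation. Section 6 returns to the two examples of [3].

## 2 Mathematical Preliminaries

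We use the following notation.

- $\mathcal X=\{1,\dots,M\}$, with $M\ge2$, is the set of regimes, and $T>0$ is the horizon.
- $v\propto w$ means that the ratio of two positive functions does not depend on wealth.
- Spans are real linear spans of functions of wealth, and $\mathcal D=x\,d/dx$.

Let $\theta$ be a semi-Markov process on $\mathcal X$ with irreducible transition matrix $[p_{ij}]$, where $p_{ii}=0$. The holding time in $i$ is independent of the next regime. It has density $f_i$, survival function $\bar F_i$ and hazard rate $\lambda_i=f_i/\bar F_i$. Let $Y(t)$ be the age, so that $(\theta,Y)$ is strong Markov.

**Assumption (A1).** Each $f_i$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$.

From any initial state we then have
$$\mathbb P(\theta(t)=i,\ Y(t)\in J)>0\quad\text{for all } i \text{ and all nonempty open } J\subset(0,t).\tag{2.1}$$
In particular, $\theta$ can spend nearly all of a given time interval in any given regime. We say that regime $i$ *has memory* if $\lambda_i$ is not constant on $(0,T)$.

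**Assumption (A2).** The utility $U\in C^2(0,\infty)$ satisfies $U'>0$ and $-xU''/U'\ge a$ for some $a\in(0,1)$.

Thus $x^aU'(x)$ is nonincreasing. Hence $U$ satisfies the Inada conditions and, after a constant is added, has asymptotic elasticity less than one. Put
$$I=(U')^{-1},\qquad R=-U'/U''.$$
Then $I(z)\le C(1+z^{-1/a})$.

## 3 The control problem

Regime $i$ has interest rate $r_i$, volatility $\sigma_i>0$ and Sharpe ratio $m_i\ne0$. Put
$$\rho_i=m_i^2/2,\qquad c_i=(r_i,\rho_i).$$
Let $W$ be a Brownian motion independent of $\theta$. If the amount $u$ is held in the stock, wealth satisfies
$$dX=r_\theta X\,dt+u\,\sigma_\theta(m_\theta\,dt+dW).\tag{3.1}$$
A predictable $u$ is admissible if $\int u^2dt<\infty$ and $X>0$ almost surely. The aim is to maximize $E\,U(X(T))$. The state price density is
$$H(t)=\exp\Big(-\int_0^tm_\theta\,dW-\int_0^t(r_\theta+\rho_\theta)\,dv\Big).$$

An *age-blind rule* is a Borel function $\mathbf u(t,x,i)$ with the following property. For each frozen regime $i$ and each starting point $(t,x)$, equation (3.1) with $u=\mathbf u(\cdot,X,i)$ has a positive, pathwise unique strong solution on $[t,T]$. These solutions depend measurably on the starting point (see [10]), and we concatenate them at the switches. No continuity or growth condition is imposed on $\mathbf u$.

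Fix an initial state $(x_0,i_0,y_0)$, and let $\Theta=\sigma(\theta(t),t\le T)$. Define
$$V^-\le V^0\le V^+$$
as the suprema over age-blind rules, over controls in the filtration $\mathbb F$ of $(W,\theta)$, and over controls in $\mathbb F$ enlarged at time zero by $\Theta$. Let $V(t,x,i,y)$ be the value function of the second problem.

**Deterministic coefficients.** We recall the solution in [12, Chapter 3]. For $o=(o_1,o_2)$ with $o_2>0$, and a standard normal variable $\mathcal N$, put
$$H^o=e^{-o_1-o_2-\sqrt{2o_2}\,\mathcal N},\qquad \mathcal I(o,z)=E[H^oI(zH^o)].$$
The function $\mathcal I$ is continuous, and is a decreasing bijection of $(0,\infty)$ in $z$. If the coefficients are deterministic and $\int_t^T(r,\rho)\,dv=o$, then the value $\mathcal M(o,x)$ satisfies
$$\mathcal M_x(o,\cdot)=\mathcal I(o,\cdot)^{-1}.\tag{3.2}$$
Put $O_t=\int_t^Tc_{\theta(v)}dv$. Conditioning on $\Theta$ shows that the unique optimal wealth of the third investor is
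$$X^+(t)=\mathcal I(O_t,z^+H(t)),\qquad z^+=\mathcal M_x(O_0,x_0),\tag{3.3}$$
with $X^+(T)=I(z^+H(T))$.

**The second investor.** There is a constant $C\ge1$ such that, uniformly in $(t,i,y)$,
$$U(x/C)\le V(t,x,i,y)\le U(Cx).\tag{3.4}$$
The control $u=0$ gives the lower bound. For the upper bound, the budget constraint and Hölder's inequality give $E X(T)^{1-a}\le(Cx)^{1-a}$. Jensen's inequality then applies, because $U$ is an increasing concave function of $x^{1-a}$.

The bank account is bounded above and away from zero, so Kramkov and Schachermayer [13, Proposition 3.1 and Theorems 3.1–3.2] give the following facts for every starting state.

- $V$ is strictly concave and $C^1$ in $x$, and there is a unique optimal wealth $\hat X$.
- There is a positive process $P$, starting at $V_x$, with $P(T)=U'(\hat X(T))$.
- $PX$ is a supermartingale for every admissible $X$, and $P\hat X$ is a martingale.

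We also use the standard dynamic programming principle (see [6]). The function $V$ is measurable. For a stopping time $\varsigma\le T$ and admissible $X$,
$$E[U(X(T))\mid\mathcal F_\varsigma]\le V(\varsigma,X(\varsigma),\theta(\varsigma),Y(\varsigma)),$$
and the expectation of the right side is at most the initial value. Thus $\hat X$ remains optimal after $\varsigma$. Since $xV_x=E[\hat X(T)U'(\hat X(T))]$ for every starting state, it follows that
$$P(\varsigma)=V_x(\varsigma,\hat X(\varsigma),\theta(\varsigma),Y(\varsigma)).\tag{3.5}$$
Finally, compare $V_x$ with the slopes of $V$ over $[x,2C^2x]$ and $[x/2,x]$. By (3.4), with $L=2C$,
$$L^{-1}U'(Lx)\le V_x(t,x,i,y)\le L\,U'(x/L).\tag{3.6}$$

**Lemma 3.1.** *From any starting state, if $E\,U(X^n(T))\to V$, then $X^n(t)\to\hat X(t)$ in probability for every $t$.*

*Proof.* The difference $V-E\,U(X^n(T))$ is the sum of two nonnegative terms,
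$$E\big[U(\hat X)-U(X^n)+U'(\hat X)(X^n-\hat X)\big]+E\big[P(\hat X-X^n)\big],$$
with all processes evaluated at $T$. Strict concavity gives $X^n(T)\to\hat X(T)$ in probability.

Under the equivalent probability with density proportional to $P(T)\hat X(T)$, the ratio $X^n/\hat X$ is a positive supermartingale starting at $1$. Its terminal value tends to $1$ in probability and has mean at most $1$, so it tends to $1$ in $L^1$. At time $t$ the ratio dominates the conditional expectation of its terminal value and has mean at most $1$. Hence it also tends to $1$ in $L^1$. ∎

## 4 The value of the age

Call $U$ a *power utility* if $I(z)=Az^{-\alpha}$ with $A,\alpha>0$. This includes the logarithm. Call it a *two-power utility* if
$$I(z)=Az^{-\alpha}+Bz^{-\beta},\qquad A,B>0,\quad0<\alpha<\beta,$$
and in that case put $k_i=r_i+\alpha\beta\rho_i$. We call $U$ *exceptional* if it is a power utility, or a two-power utility for which all $k_i$ have a common value $k$.

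**Assumption (A3).** Some regime $i$ has memory and satisfies $c_i\ne\sum_jp_{ij}c_j$.

**Theorem 4.1.** *Assume (A1) and (A2), and fix any initial state.*

*(a) If $U$ is exceptional, then $V^-=V^0=V^+$. This value is attained by*
$$\mathbf u(t,x,i)=\frac{m_i}{\sigma_i}\,e^{-k(T-t)}R\big(e^{k(T-t)}x\big),\tag{4.1}$$
*where $k$ is arbitrary for a power utility.*

*(b) If $U$ is not exceptional and the $c_i$ are not all equal, then $V^0<V^+$.*

*(c) If $U$ is not exceptional and (A3) holds, then $V^-<V^0<V^+$.*

**Remark 4.1.** Assumption (A3) holds whenever the $c_i$ are not all equal and at most one regime lacks memory. Indeed, suppose $c_i=\sum_jp_{ij}c_j$ for all $i\ne e$. Stopping the embedded chain at $e$ gives $c_i=c_e$ for every $i$. For two regimes with $c_1\ne c_2$, it therefore suffices that one of them has memory.

We do not decide whether $V^-<V^0$ for non-exceptional $U$ when the $c_i$ differ but every regime with memory satisfies $c_i=\sum_jp_{ij}c_j$. Remark 6.1 shows that an exact cancellation can occur for quadratic loss.

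We prove the theorem using three lemmas and Theorem 5.1.

**Lemma 4.2.** *Let $U$ be a two-power utility. Let $X^\alpha$ and $X^\beta$ be the wealth processes that start from $1$ at time $t$ and hold the proportions $\alpha m_\theta/\sigma_\theta$ and $\beta m_\theta/\sigma_\theta$ in the stock. Put*
$$K=\int_t^Tk_\theta\,dv,\qquad \Lambda=\exp\int_t^T\big(r_\theta+(\alpha+\beta-1)\rho_\theta\big)dv,$$
$$n(x,K)=Ae^{-K}U'(xe^K)^{-\alpha}\in(0,x).$$
*Given $\Theta$, the optimal wealth starting from $x$ at time $t$ is $nX^\alpha+(x-n)X^\beta$ with $n=n(x,K)$. Moreover,*
$$\mathcal M_x(O_t,x)=\Lambda\,U'(xe^K).\tag{4.2}$$

*Proof.* Put $K(v)=\int_t^vk_\theta$ and
$$Q(v)=\exp\Big(-\int_t^vm_\theta\,dW+(\alpha+\beta-2)\int_t^v\rho_\theta\Big).$$
Solving (3.1) gives $X^\alpha(v)=e^{K(v)}Q(v)^{-\alpha}$ and $X^\beta(v)=e^{K(v)}Q(v)^{-\beta}$. With $z=U'(xe^K)$ we have $x-n=Be^{-K}z^{-\beta}$. Hence
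$$nX^\alpha(v)+(x-n)X^\beta(v)=e^{K(v)-K}I(zQ(v)).\tag{4.3}$$
Since $Q(T)=\Lambda H(T)/H(t)$, the terminal wealth is $I(z\Lambda H(T)/H(t))$. Given $\Theta$, both $HX^\alpha$ and $HX^\beta$ are martingales, so $\mathcal I(O_t,z\Lambda)=x$. This proves optimality and (4.2). ∎

**Lemma 4.3.** *Let $\Psi_j(\tau,x)$ denote either $V(T-\tau,x,j,0)$ or $\mathcal M(\tau c_j,x)$. Let $(q_j)$ be a probability vector with $\sum_jq_jc_j\ne c_i$. Suppose that*
$$\sum_jq_j\Psi_j(\tau,\cdot)\in\operatorname{span}\{1,\mathcal M(\tau c_i,\cdot)\}$$
*along a sequence $\tau\downarrow0$. Then $U$ is a power utility, or a two-power utility with $\sum_jq_jk_j=k_i$.*

*Proof.* We first show that, for either choice of $\Psi_j$ and each $x$,
$$\Psi_j(\tau,x)=U(x)+\tau U'(x)\big(r_jx+\rho_jR(x)\big)+o(\tau).\tag{4.4}$$
For the lower bound, hold $u=m_jR(x)/\sigma_j$ until wealth leaves $(x/2,2x)$, and hold no stock afterwards. The drift of $U(X)$ is bounded and tends at the starting time to the coefficient of $\tau$ in (4.4).

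For the upper bound, let $\tilde U(z)=\sup_x(U(x)-xz)$, $z=U'(x)$ and $\bar H=H(T)/H(T-\tau)$. Then $\Psi_j\le E\tilde U(z\bar H)+xz$. We have
$$E(\bar H-1)=-r_j\tau+o(\tau),\qquad E(\bar H-1)^2=2\rho_j\tau+o(\tau),\qquad E(\bar H-1)^8=O(\tau^4),$$
and all negative moments of $\bar H$ stay bounded. For each $\varepsilon>0$, the second-order Taylor remainder of $\tilde U(z\bar H)$ is bounded by
$$\varepsilon(\bar H-1)^2+C_\varepsilon(\bar H-1)^4(1+\bar H^{-1/a}).$$
Since $\tilde U'(z)=-x$ and $z\tilde U''(z)=R(x)$, we obtain (4.4).

Now write
$$\sum_jq_j\Psi_j(\tau,\cdot)-\mathcal M(\tau c_i,\cdot)=\mu_0(\tau)+\mu_1(\tau)\mathcal M(\tau c_i,\cdot).$$
Evaluating at two points and using (4.4) shows that $\mu_0/\tau$ and $\mu_1/\tau$ converge, say to $\nu_0$ and $\nu_1$. With $(\delta_r,\delta_\rho)=\sum_jq_jc_j-c_i\ne0$, we get
$$U'(\delta_rx+\delta_\rho R)=\nu_0+\nu_1U.$$
Put $h(\xi)=I(e^{-\xi})$, so that $R(h)=h'$. The identity becomes $e^{-\xi}(\delta_rh+\delta_\rho h')=\nu_0+\nu_1U(h)$. Its right side is $C^1$, and differentiation gives
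$$\delta_\rho h''+(\delta_r-\delta_\rho-\nu_1)h'-\delta_rh=0.$$
If $\delta_\rho=0$, the first term is absent and $h$ is an exponential.

If $\delta_\rho\ne0$, positivity of $h$ on $\mathbb R$ excludes complex roots, a term $\xi e^{\alpha\xi}$, and negative coefficients. So $h$ is a positive combination of at most two exponentials. Their exponents are positive because $h(-\infty)=0$. If both occur, their product is $\alpha\beta=-\delta_r/\delta_\rho$, which says that $\sum_jq_jk_j=k_i$. ∎

This lemma constrains only an average of the $k_j$. The next one uses their variance. Put
$$G^i(t,x)=\sum_jp_{ij}V(t,x,j,0).$$

**Lemma 4.4.** *Let $U$ be a two-power utility. If $G^i(T-\tau,\cdot)\in\operatorname{span}\{1,\mathcal M(\tau c_i,\cdot)\}$ along a sequence $\tau\downarrow0$, then all $k_j$ are equal.*

*Proof.* Suppose they are not. Start $\theta$ at $t=T-\tau$ with age zero and distribution $(p_{ij})_j$. Put $\Delta=K-k_i\tau$. Then $|\Delta|\le C\tau$, and $E\Delta^2>0$ by (2.1).

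Fix $x$ and put $x'=xe^{-k_i\tau}$. The constants below may depend on $x$, but not on the regime path. For $0\le n\le x'$, let
$$\mathcal J(n)=E\big[U\big(nX^\alpha(T)+(x'-n)X^\beta(T)\big)\mid\Theta\big].$$
By Lemma 4.2, $\mathcal J$ has its maximum $\mathcal M(O_t,x')$ at the interior point $n(x',K)$.

We have $|U''(x)|\le C(x^{-1-1/\alpha}+x^{-1-1/\beta})$. The two funds are conditionally lognormal, and
$$E[(X^\alpha(T)-X^\beta(T))^4\mid\Theta]=O(\tau^2).$$
The Cauchy–Schwarz inequality therefore gives $\sup_n|\mathcal J''(n)|=O(\tau)$. The choice $n(x',k_i\tau)$ needs no foresight and differs from $n(x',K)$ by $O(|\Delta|)$. Hence
$$0\le E\,\mathcal M(O_t,x')-G^i(t,x')\le C\tau E\Delta^2.$$
Integrating (4.2), we find, up to a term independent of $x$,
$$G^i(t,xe^{-k_i\tau})=E\big[\Lambda e^{-K}U(xe^\Delta)\big]+O(\tau E\Delta^2).$$
Expand in $\Delta$ and use $\Lambda e^{-K}=1+O(\tau)$. For some numbers $\mu_l(\tau)$,
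$$G^i(t,xe^{-k_i\tau})=\mu_0+\mu_1U(x)+\mu_2\mathcal DU(x)+\tfrac12E\Delta^2\,\big(\mathcal D^2U(x)+O(\tau)\big).$$
By hypothesis and (4.2) for the constant regime $i$, the left side lies in $\operatorname{span}\{1,U\}$. A finite-dimensional space of functions is closed under pointwise limits, so
$$\mathcal D^2U\in\operatorname{span}\{1,U,\mathcal DU\}.\tag{4.5}$$

Put $v=\mathcal DU$ and $\gamma=-xU''/U'$. Then $\mathcal Dv/v=1-\gamma$ and $\mathcal D^2v/v=(1-\gamma)^2-\mathcal D\gamma$. Applying $\mathcal D$ to (4.5) shows that $\mathcal D\gamma$ is a quadratic polynomial in $\gamma$.

On the other hand, at $x=h(\xi)$ we have $\gamma=h/h'$ and $h''=(\alpha+\beta)h'-\alpha\beta h$. Hence
$$\mathcal D\gamma=\gamma(1-\alpha\gamma)(1-\beta\gamma).$$
This is a cubic, and $\gamma$ ranges over $(1/\beta,1/\alpha)$. We have a contradiction. ∎

*Proof of Theorem 4.1.* (a) In the two-power case, $K=kT$ is deterministic. The optimal strategy of Lemma 4.2 therefore needs no foresight. Since $R(I(z))=\alpha Az^{-\alpha}+\beta Bz^{-\beta}$, formula (4.3) shows that it is the feedback (4.1). We have $\alpha\le R'\le\beta$ and $R(0+)=0$, so this is an age-blind rule. For a power utility, the same calculation with $B=0$ gives $n=x$ whatever $K$ is.

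(b) Suppose $V^0=V^+$. Then $\hat X=X^+$. Fix $t\in(0,T)$ and condition on the path of $\theta$ up to $t$. Now $\hat X(t)$ and $H(t)$ are functions of $W$ alone, and $H(t)$ has full support in $(0,\infty)$. The pair $(O_t,z^+)$ depends only on the future of $\theta$.

Take two independent futures. By (3.3), almost surely
$$\mathcal I(O_t,z^+\,\cdot)=\mathcal I(O_t',z^{+\prime}\,\cdot),$$
so $\mathcal M_x(O_t,\cdot)\propto\mathcal M_x(O_t',\cdot)$. By continuity, this holds for any two points in the support of the conditional law of $O_t$. By (2.1), that support contains every $(T-t)c_j$.

Apply Lemma 4.3, with $q$ the point mass at $j$, to each pair with $c_i\ne c_j$. It follows that $U$ is exceptional.

(c) Suppose $V^-=V^0$, and take $i$ as in (A3). By Theorem 5.1 below,
$$G^i(T-\tau,\cdot)\in\operatorname{span}\{1,\mathcal M(\tau c_i,\cdot)\}$$
along a sequence $\tau\downarrow0$. Lemmas 4.3 and 4.4 show that $U$ is exceptional. Thus $V^-<V^0$ for every other $U$, and (b) gives the second inequality. ∎

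## 5 Connection to the adjoint equation

We now show that if the age is worthless, then the marginal value after a switch has the same shape as in a market that never switches.

**Theorem 5.1.** *Assume (A1), (A2) and $V^-=V^0$. If regime $i$ has memory, there is $t^*<T$ such that*
$$G^i_x(t,\cdot)\propto\mathcal M_x((T-t)c_i,\cdot)\quad\text{for almost every }t\in(t^*,T).$$

Fix $i$, and drop it from $r,m,\rho,f,\bar F,\lambda$ and $G$. We label ages by the time $s$ at which the regime began. For $0\le s\le t\le T$, put
$$w^s(t,x)=\bar F(t-s)V_x(t,x,i,t-s),\qquad \Gamma^s(t,x)=\frac{f(t-s)G_x(t,x)}{w^s(t,x)}.$$
By (3.6), $w^s(t,\cdot)$ is a homeomorphism of $(0,\infty)$. Both it and its inverse map compact sets into compact sets, uniformly in $t$. Also $\Gamma^s$ is bounded on compact sets of wealth.

Consider the problem started at $(t_0,x,i,t_0-s)$, where $0\le s\le t_0<T$. Let $\zeta$ be the first switch, and let $\mathbb F^W$ be the filtration of the increments of $W$ after $t_0$. Up to $\zeta$, the optimal control agrees with an $\mathbb F^W$-predictable control. Since $\mathbb P(\zeta>T)>0$, this defines a positive wealth process $X$ on $[t_0,T]$ in the frozen regime. We call it the *pre-switch optimum*.

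The first lemma is a version of the optimality condition for a random horizon; compare Bouchard and Pham [1] and Federico, Gassiat and Gozzi [7, Section 3]. Its proof needs no second derivative of $V$.

**Lemma 5.2.** *The process $Z^s(t)=w^s(t,X(t))$ has a positive continuous version, and*
$$d\log Z^s=-\big(r+\rho+\Gamma^s(t,X)\big)dt-m\,dW.\tag{5.1}$$
*The process $Z^sX+\int_{t_0}^{\cdot}\Gamma^s(v,X)Z^sX\,dv$ is a martingale. The law of $\log Z^s$ is equivalent to that of a Brownian motion with variance parameter $m^2$ and the same starting point. In particular, $X(t)$ has full support in $(0,\infty)$ for $t>t_0$.*

*Proof.* Let $X'$ be any positive $\mathbb F^W$-adapted wealth process in the frozen regime. Follow it until $\zeta$, and hold no stock afterwards. Project the supermartingale $(PX')(t\wedge\zeta)$ on $\mathbb F^W$ and multiply by $\bar F(t_0-s)$. By (3.5), the result is
$$S'(t)=Z^s(t)X'(t)+\int_{t_0}^tf(v-s)G_x(v,X(v))X'(v)\,dv.$$
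So $S'$ is a supermartingale, and it is a martingale when $X'=X$.

Martingale representation in the latter case shows that $Z^s$ is an Itô process, say $dZ^s=z_0\,dt+z_1\,dW$. It is positive because $Z^s(t)X(t)\ge E[Z^s(T)X(T)\mid\mathcal F^W_t]$.

Take $dX'=X'(r\,dt+\pi(m\,dt+dW))$ with $\pi$ constant. The drift of $S'$ is
$$X'\big(z_0+rZ^s+fG_x+\pi(mZ^s+z_1)\big).$$
It is nonpositive for every rational $\pi$, so $z_1=-mZ^s$. The martingale property for $X'=X$ then gives $z_0=-rZ^s-fG_x$. This proves (5.1).

Substituting $X(t)=w^s(t,\cdot)^{-1}(Z^s(t))$, we see that the drift in (5.1) is a locally bounded function of $(t,\log Z^s)$. Girsanov's theorem gives equivalence of the two laws on the paths that stay in $(-N,N)$. These sets exhaust $C[t_0,T]$, so the laws are equivalent. ∎

The second lemma shows that irregular rules cannot get around the restriction by storing the age in wealth. It rests on the classical fact that solutions of a well-posed scalar equation cannot cross.

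**Lemma 5.3.** *Under the hypotheses of Theorem 5.1, there are $t_0<T$ and $s,s'\in(0,t_0)$ such that $\lambda(T-s)\ne\lambda(T-s')$ and the pre-switch optima from $(t_0,1,i,t_0-s)$ and $(t_0,1,i,t_0-s')$ coincide.*

*Proof.* Choose $t_0<T$ such that $\lambda$ is not constant on $(T-t_0,T)$. Let $\mathbf u_n$ be age-blind rules whose expected utilities tend to $V^0$, and let $X^n$ be their wealth processes. Let $J_n(x,y)$ be the expected utility of $\mathbf u_n$ started at $(t_0,x,i,y)$.

Two solutions for the same rule and the same noise stay together once they meet. Otherwise, pasting them at the meeting time would contradict pathwise uniqueness. Hence $J_n$ is nondecreasing in $x$.

Write $Y=Y(t_0)$. We have $J_n(x,y)\le V(t_0,x,i,y)$, and dynamic programming gives
$$E\Big[1_{\{\theta(t_0)=i\}}\big(V(t_0,X^n(t_0),i,Y)-J_n(X^n(t_0),Y)\big)\Big]\le V^0-E\,U(X^n(T))\to0.$$
By Lemma 3.1, we can pass to a subsequence along which, almost surely on $\{\theta(t_0)=i\}$,
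$$X^n(t_0)\to\hat X(t_0),\qquad J_n(X^n(t_0),Y)\to V(t_0,\hat X(t_0),i,Y).$$
Monotonicity now gives
$$\liminf_nJ_n(1,Y)\ge V(t_0,\hat X(t_0),i,Y)\quad\text{on }\{\theta(t_0)=i,\ \hat X(t_0)<1\}.\tag{5.2}$$

The process $\hat X$ is optimal from each switching time onwards. Apply Lemma 5.2 at those times, with age zero. Given $\theta(t_0)=i$ and $Y=y<t_0$, the variable $\hat X(t_0)$ then has full support. Letting it approach $1$ in (5.2), we obtain
$$J_n(1,y)\to V(t_0,1,i,y)$$
for almost every such $y$ under the law of $Y$. By (2.1), these $y$ are dense in $(0,t_0)$. Since $\lambda$ is continuous, we can choose two of them, $t_0-s$ and $t_0-s'$, with $\lambda(T-s)\ne\lambda(T-s')$.

The same sequence of rules is thus maximizing from both states. Before the first switch, the wealth it generates from $(t_0,1)$ does not depend on the age. Apply Lemma 3.1 on the event $\{\zeta>T\}$, which has positive probability and is independent of $W$. These frozen wealth processes converge to both pre-switch optima, which therefore coincide. ∎

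*Proof of Theorem 5.1.* Take $t_0,s,s'$ and the common optimum $X$ from Lemma 5.3. Put $\chi=\log(w^{s'}/w^s)$. The Brownian terms in (5.1) cancel. So for $t_0<t_1<t_2\le T$, almost surely,
$$\chi(t_2,X(t_2))-\chi(t_1,X(t_1))=\int_{t_1}^{t_2}(\Gamma^s-\Gamma^{s'})(v,X(v))\,dv.\tag{5.3}$$

Let $J\subset(0,\infty)$ be a compact interval, and let $x_1,x_2\in J$. By Lemma 5.2, with positive probability $X$ is arbitrarily near $x_1$ at $t_1$, is arbitrarily near $x_2$ at $t_2$, and in between stays in a compact set depending only on $J$. Continuity of $\chi$ in wealth and (5.3) give
$$|\chi(t_2,x_2)-\chi(t_1,x_1)|\le C_J(t_2-t_1).$$
Compare two values of $x_2$ and let $t_1\uparrow t_2$. This shows that $\chi$ does not depend on wealth. The same bound shows that it is Lipschitz on $(t_0,T]$.

Differentiate (5.3) and use the full support of $X(t)$. For almost every $t$ and all $x$,
$$\chi'(t)=\big[f(t-s)-e^{-\chi(t)}f(t-s')\big]\frac{G_x(t,x)}{w^s(t,x)}.\tag{5.4}$$
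Since $w^s(T,\cdot)=\bar F(T-s)U'$, the bracket at $t=T$ equals
$$\bar F(T-s)\big(\lambda(T-s)-\lambda(T-s')\big)\ne0.$$
It is therefore nonzero on some interval $(t^*,T]$. For almost every $t$ in this interval, (5.4) gives $G_x(t,\cdot)\propto w^s(t,\cdot)$. So $\Gamma^s$ is there a bounded deterministic function $\Gamma(t)$.

Fix $t\in(t^*,T)$, and let $H$ now be the state price density of the frozen regime. By (5.1), for $v\ge t$,
$$Z^s(v)e^{\int_t^v\Gamma}=Z^s(t)H(v)/H(t).$$
Lemma 5.2 and integration by parts show that $e^{\int_t^v\Gamma}Z^s(v)X(v)$ is a martingale. Hence
$$X(t)=E[X(T)H(T)/H(t)\mid\mathcal F^W_t].$$
Also $X(T)=I\big(\omega(t)Z^s(t)H(T)/H(t)\big)$, where $\omega(t)=e^{-\int_t^T\Gamma}/\bar F(T-s)$ is deterministic. Therefore
$$X(t)=\mathcal I\big((T-t)c_i,\ \omega(t)w^s(t,X(t))\big).$$
By (3.2) and full support, $w^s(t,\cdot)\propto\mathcal M_x((T-t)c_i,\cdot)$. Together with $G_x\propto w^s$, this proves the theorem. ∎

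## 6 Applications

**Power utility and its neighbours.** Assume (A1)–(A3). A two-power utility can be exceptional only if the points $c_i$ lie on a line of strictly negative slope. In every other market, the age can be ignored without loss if and only if $U$ is a power utility. This includes all markets with a constant interest rate. There, the age independence seen in the first example of [3] characterizes constant relative risk aversion.

For an exceptional example, take two regimes, at least one with memory, and
$$(r_1,m_1)=(0.01,\,0.5),\qquad(r_2,m_2)=(0.03,\,0.3).$$
The utility with $I(z)=z^{-1/4}+z^{-1}$ has relative risk aversion falling from $4$ to $1$, and $k_1=k_2=0.04125$. Rule (4.1) is optimal whatever the holding time densities are.

In contrast, $U(x)=x^p/p+x^q/q$ with $0<p<q<1$ satisfies (4.5), which no two-power utility does. It is not a power utility either, so $V^-<V^0<V^+$.

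**Quadratic loss minimization.** We now allow jumps. Let $N$ be a Poisson random measure with finite intensity $\nu(d\eta)dt$, independent of $(W,\theta)$, and let $\tilde N$ be its compensated measure. Wealth is real valued and satisfies
$$dX=r_\theta X\,dt+u\Big(b_\theta\,dt+\sigma_\theta\,dW+\int g_{\theta(t-)}(\eta)\tilde N(dt,d\eta)\Big),$$
where $b_i\ne0$, $\sigma_i>0$ and $g_i\in L^2(\nu)$. We minimize $E(X(T)-d)^2$ over predictable $u$ with $E\int_0^Tu^2dt<\infty$.

An age-blind rule is now a Borel function $\mathbf u$ such that $u=\mathbf u(t,X(t-),\theta(t-))$ is such a control. As before, we require a pathwise unique strong solution, from every starting point, of the continuous equation that holds between jumps.

**Theorem 6.1.** *Assume (A1) and $d\ne0$, and fix any initial state.*

*(a) If all $r_i$ are equal, an age-blind rule is optimal.*

*(b) If some regime $i$ has memory and $r_i\ne\sum_jp_{ij}r_j$, then the infimum of the loss over age-blind rules is strictly larger than the minimal loss.*

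*In particular, if at most one regime lacks memory, the age is worthless exactly when all $r_i$ are equal.*

*Proof.* Put $\Sigma_i=\sigma_i^2+\int g_i^2d\nu$, $q_i=b_i/\Sigma_i$ and $\kappa_i=b_i^2/\Sigma_i$. Define
$$\phi(t,i,y)=E^{t,i,y}e^{\int_t^T(2r_\theta-\kappa_\theta)},\qquad\psi(t,i,y)=E^{t,i,y}e^{\int_t^T(r_\theta-\kappa_\theta)},\qquad D=d\,\psi/\phi.$$
Itô's formula for $\phi X^2-2d\psi X$ and the usual completion of squares give
$$E(X(T)-d)^2=\text{const}+E\int_0^T\phi\,\Sigma_\theta\big(u+q_\theta(X-D)\big)^2dt.\tag{6.1}$$
So the optimal control is $\hat u=-q_\theta(\hat X-D)$, evaluated at left limits. By Gronwall's lemma, every minimizing sequence satisfies $X^n(t)\to\hat X(t)$ in $L^2$. If all $r_i=r$, then $D=de^{-r(T-t)}$. This proves (a).

For (b), we show that optimal wealth paths with different ages can cross. Conditioning on the first switch gives
$$D(T-\tau,i,y)=de^{-r_i\tau}\Big(1-\tfrac12\tau^2\lambda_i(y)\sum_jp_{ij}(r_j-r_i)+o(\tau^2)\Big).$$
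Put $D^s(t)=D(t,i,t-s)$. For some $t_0<T$, the continuous function $s\mapsto D^s(t_0)$ is therefore not constant on $(0,t_0)$.

Let $\bar\phi(t)=\sum_jp_{ij}\phi(t,j,0)$, and define $\bar\psi$ likewise. Differentiating the renewal equations for $\phi$ and $\psi$ along $y=t-s$ gives
$$\ell^s(t):=r_iD^s(t)-\dot D^s(t)=\frac{\lambda_i(t-s)\bar\phi(t)}{\phi(t,i,t-s)}\Big(d\,\frac{\bar\psi(t)}{\bar\phi(t)}-D^s(t)\Big).$$
A non-constant continuous function takes two different values on the same side of any given number. So there are open intervals $S,S'\subset(0,t_0)$ such that
$$D^s(t_0)>D^{s'}(t_0),\qquad \ell^s(t_0)\ell^{s'}(t_0)>0\qquad(s\in S,\ s'\in S').$$

Suppose regime $i$ began at $s$, and neither $\theta$ nor $N$ jumps in $(t',t]$. Then
$$\hat X(t)-D^s(t)=\frac{\mathcal E(t)}{\mathcal E(t')}\big(\hat X(t')-D^s(t')\big)+\int_{t'}^t\frac{\mathcal E(t)}{\mathcal E(v)}\ell^s(v)\,dv,\tag{6.2}$$
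where $\mathcal E$ is a geometric Brownian motion with volatility $-q_i\sigma_i\ne0$. The logarithm of $\mathcal E$ stays near any prescribed continuous path from its starting point with positive probability.

Take $t'=s$ and $t=t_0$. Let $\mathcal E$ make a deep dip just before $t_0$ and return to its former level. Then (6.2) shows that, given the entry time $s\in S\cup S'$, the variable $\hat X(t_0)$ is unbounded in the direction of the sign of $\ell^s(t_0)$.

Now take two independent histories up to $t_0$, conditioned to be in regime $i$ with entry times in $S$ and $S'$ respectively. Their optimal wealths are unbounded in the same direction, so $\hat X(t_0)<\hat X'(t_0)$ with positive probability.

Continue both histories to $T$ with the same Brownian increments and with no jumps of $\theta$ or $N$. Let $\log\mathcal E$ stay near a steeply decreasing line for a short time. By (6.2), the two wealths then come arbitrarily close to $D^s(t_0)$ and $D^{s'}(t_0)$. Hence, for some rational $t\in(t_0,T)$,
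$$\mathbb P\big(\hat X(t_0)<\hat X'(t_0),\ \hat X(t)>\hat X'(t)\big)>0.\tag{6.3}$$

Each continued history has a law that is absolutely continuous with respect to the original law. The wealths of a minimizing sequence of age-blind rules would therefore converge in probability on both histories. But for each rule the two wealths solve the same continuous equation after $t_0$, so they cannot change order. This contradicts (6.3) and proves (b). The last assertion follows as in Remark 4.1. ∎

**Remark 6.1.** In (b) it is not enough that some regime has memory and that the interest rates differ. Take three regimes with $p_{12}=p_{13}=\frac12$ and $p_{21}=p_{31}=1$. Let regime 1 have memory, and give regimes 2 and 3 the same exponential holding time. For some $\varepsilon>0$, let
$$r_2=r_1+\varepsilon,\qquad r_3=r_1-\varepsilon,\qquad\kappa_2=\kappa_3+3\varepsilon.$$
Interchanging 2 and 3 preserves the law of $\theta$ started in regime 1. It also turns the function $2(r-r_1)-\kappa$ into $(r-r_1)-\kappa$. Hence $D(t,1,y)=de^{-r_1(T-t)}$. In the other two regimes $D$ does not depend on the age, because the holding times are exponential. So the optimal rule is age-blind.

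Foresight nevertheless strictly reduces the loss. Given $\Theta$, identity (6.1) holds with the target $d\exp(-\int_t^Tr_\theta\,dv)$, which is not $\mathcal F_t$-measurable for $t<T$. In this balanced market the age is worthless for quadratic loss, although the future of the regime is not.
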